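\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{In-Context Filtering of Correlated Noise Takes $\Theta(\log^2 k)$ Selective States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xing argue that one selective state space layer predicts an autoregressive signal in autoregressive noise with excess risk $O(1/k)$ from $k$ observations, however close the unknown noise correlation $\alpha$ is to one. We determine the state size that this takes. Two states suffice when $\alpha$ is known. When it must be learned in context, $\Theta(\log^2 k)$ states are necessary and sufficient among layers with polynomially bounded output. If $\alpha$ is known to be below $\bar\alpha$, the answer is $\Theta(\log k\cdot\log\min\{k,1/(1-\bar\alpha)\})$. The lower bound allows dense gates that are arbitrary functions of the position and of a window of recent tokens, and it applies to every polynomial rate of convergence. The matching layer reads the position and the current token, and has excess risk $C/t$ at every time $t\le k$, with $C$ independent of $\alpha$. A second construction shows that on long contexts the best risk of $n$ states is $\exp(-\Theta(\sqrt n))$, under a corresponding bound on the output, whether or not the gates see the position.
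\end{abstract}

\section{Introduction}

Selective state space models (SSMs) such as Mamba \cite{mamba} update their state linearly, using matrices chosen by the input. The Kalman filter also updates its state linearly. Zhang and Xing \cite{zx} build a theory of in-context learning (ICL) on this resemblance, according to which a meta-trained layer becomes the optimal filter for whichever system generated its context. Their main example is an AR(1) signal observed in AR(1) noise of unknown correlation $\alpha\in(0.9,1)$. Their Theorem~2 gives the layer excess risk $c_1/k$, and its proof asserts that $c_1$ stays bounded as $\alpha\to1$. The argument assumes a sufficiently expressive model class and does not bound the size of the state.

The example is a good test of what selectivity can do. Each task has an optimal predictor with two states, but the memory of that predictor is of order $(1-\alpha)^{-1/2}$ and so ranges over all time scales. A bank of fixed filters covers this range by spending states on every scale. A selective layer might avoid that cost. Products of its gates respond to correlations in the data, so the same states could forget quickly on one task and slowly on another.

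We show that this saves at most a constant factor, unless the layer amplifies some inputs superpolynomially. We also show that the rate claimed in \cite{zx} can be reached once the cost is paid. There are three results.

First, excess risk $\eps$ requires $\Omega(\log(1/\eps))$ states for each of $\Omega(\log(1/\eps))$ time scales (Theorem~\ref{thm:lower}). The bound holds for the risk averaged over a uniform prior. It survives arbitrary preprocessing of a window of polynomial length, for example by sliding-window attention.

Second, $O(\log^2k)$ states give excess risk $C/t$ for all $t\le k$ and all $\alpha$ (Theorem~\ref{thm:upper}). This proves the SSM half of Theorem~2 of \cite{zx}, as a statement about the existence of a layer, at the smallest possible order of state size.

Third, $O(\log^2(1/\eps))$ states give excess risk $\eps$ on long contexts even when the gates see only the current token (Theorem~\ref{thm:invariant}).

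\section{Related Work}

Three lines of work are relevant: learning dynamics in context, approximating predictors by fixed filters, and rank methods for linear recurrences.

\subsection{In-Context Learning of Dynamical Systems}

Cole et al.\ \cite{cole} prove a risk floor for one linear attention layer on fully observed linear systems. Tang et al.\ \cite{tang} bound the generalization error of selective SSMs trained to filter unknown systems. Dense input-controlled linear recurrences become universal as their state grows \cite{cirone}. Lower bounds on the state of a selective model are known for Markov chains at finite precision \cite{bondaschi} and for content addressing \cite{arda}. In those two problems the context contains many items to remember. Ours has one unknown scalar, and the obstruction comes from the linearity of the update.

\subsection{Fixed Filters and Long Memory}

Spectral filtering \cite{hazan} and the width bound of Rashidinejad, Jiao and Russell \cite{slip} show that $O(\log k\log(k/\eps))$ fixed filters approximate Kalman predictors with real spectrum over a horizon $k$. A separate algorithm learns the weights of those filters. Ran-Milo, Assos and Hazan \cite{ranmilo} prove a lower bound on the number of fixed filters for a different family of systems. Root-exponential rates go back to Newman's rational approximation of $|x|$ \cite{newman}.

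The closest result that we know is due to Song \cite{song}, who proves the law $\exp(-\Theta(\sqrt n))$ on a long-memory benchmark and extends it to affine gates by averaging the transition matrix. That route is unavailable here. No single task of ours is hard, and with dependent observations the mean of a product of gates is not a power of the mean gate.

\subsection{Rank Methods and Automata}

Cutting a sequence in two and bounding a rank is the classical approach to weighted automata \cite{carlyle}. In our problem the risk controls only a triangular part of the matrix, and only approximately. We handle this with the elliptical potential argument from linear bandits \cite{abbasi,russo}. The constructions borrow the linear representation of probabilistic automata \cite{rabin}, the Allan variance \cite{allan}, sequential scale selection in the spirit of Lepski \cite{lepski}, and rational approximation with poles clustered at a singularity \cite{newman,gopal}.

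\section{Problem Formulation and Preliminaries}

We use the scalar tasks of \cite[Appendices A.3 and B.2]{zx}. With $a=0.9$ and independent standard Gaussian noises $w_t,w_t'$, task $\alpha$ is the stationary process
\[
z_t=az_{t-1}+w_t,\qquad v_t=\alpha v_{t-1}+\sqrt{1-\alpha^2}\,w'_t,\qquad x_t=z_t+v_t .
\]
Every task has $\E x_t^2=119/19<7$. The prior $\pi$ is uniform on $(0.9,\bar\alpha)$, where $0.99\le\bar\alpha\le1$. The theorem in \cite{zx} concerns $\bar\alpha=1$, and its experimental setup uses $\bar\alpha=0.99$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\subsection{Model Architecture}

A \emph{selective layer} with $n$ states and window $W$ starts from a fixed $h_0\in\mathbb R^n$ and computes
\begin{equation}\label{eq:layer}
h_t=A_th_{t-1}+b_t,\qquad \hat x_{t+1}=c_t^\top h_t+d_t .
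\end{equation}
Here $A_t,b_t,c_t,d_t$ are arbitrary measurable functions of $t$ and of the last $W$ tokens among $x_1,\dots,x_t$. The layer is \emph{time-invariant} if they do not depend on $t$. The model of \cite{zx} has $W=1$, and Appendix~A.1 there lets its gates read the step index. A Mamba block, through its output projection, has this form with $W=4$.

The \emph{gain} of the layer up to time $k$ is the least $G\in[1,\infty]$ such that $\E|\hat x_{t+1}|\le G$ for all $t\le k$ and all random inputs with $\sup_s\E x_s^2\le7$. Polynomial gain is a mild requirement. For example, suppose that $\|A_t\|\le1$ as in Mamba, $h_0=0$, $d_t=0$, $b_t=B_tx_t$ and $\|B_t\|,\|c_t\|\le B$ with $B\ge1$. Then $G\le3kB^2$.

\subsection{Prediction Objective}

Let $x^*_{t+1}$ be the conditional mean of $x_{t+1}$ given $\alpha$ and the infinite past. The excess risk on a task, and its average, are
\[
\cE_t(\alpha)=\E_\alpha(\hat x_{t+1}-x^*_{t+1})^2,\qquad
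R_k=\frac1{\lceil k/2\rceil}\sum_{k/2<t\le k}\int\cE_t(\alpha)\,\pi(d\alpha).
\]
Thus $R_k$ is the next-token loss on the second half of the context, minus the irreducible error.

\section{Main Theoretical Results}

We first describe the optimal predictor of a known task. The lower bound and the two constructions follow.

\subsection{A Known Task Takes Two States}

\begin{lemma}[Two-State Filter]\label{lem:filter}
Let $y_t=x_t-ax_{t-1}$. For each $\alpha\in(a,1)$ there is $\beta\in(a,\alpha)$ such that, with $\kappa=\alpha-\beta$,
\begin{equation}\label{eq:kalman}
x^*_{t+1}=ax_t+m_t,\qquad m_t=\beta m_{t-1}+\kappa y_t .
\end{equation}
Write $\alpha=e^{-\delta}$, $\beta=e^{-g}$ and $\delta_0=-\log a$.
\begin{enumerate}
\item[(i)] We have $g\asymp\sqrt\delta$ and $d\delta/dg\asymp g$. The innovations $e_t=x_t-x_t^*$ have variance $\sigma^2\in[1,e^{3g}]$.
\item[(ii)] There is $r_0\in(0,1/2)$ such that $\beta$ and $\kappa$ extend analytically to every complex disc $|\delta'-\delta|\le r_0\delta$ with $\delta\in(0,\delta_0]$. On this disc $|\beta|\le e^{-c\sqrt\delta}$ and $|\kappa|\le C\sqrt\delta$.
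\end{enumerate}
\end{lemma}

This is a spectral factorization, carried out in Appendix~A.1. We call $g$ the \emph{forgetting rate} of the task.

\subsection{Theorem 1: A Lower Bound on the State Size}

\begin{theorem}[State Lower Bound]\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $1/k\le\eps\le\eps_0$, and put
\[
\ell=\log\frac1\eps,\qquad \Lambda=\min\Big\{\frac1\eps,\frac1{1-\bar\alpha}\Big\}.
\]
Every selective layer with window $W\le4\Lambda^{1/40}$, gain $G\in[1,\infty]$ and $R_k\le\eps$ has
\[
n\ \ge\ c\,\ell\,\max\Big\{1,\ \frac{\ell\,\log\Lambda}{\ell+\log G}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof Strategy]
Draw two pasts from a task with forgetting rate $g$, and append the same continuation to both. After $L$ steps the optimal predictions differ by a multiple of $e^{-gL}$. If one continuation is used for all tasks, the corresponding differences for the layer form a matrix of rank at most $n$, indexed by $(L,g)$.

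We draw the continuation from the signal alone, with the noise $v$ removed. Changing measure to task $g$ costs a factor $e^{O(gL)}$, so the entries with $gL\le c\ell$ must be close to $e^{-gL}$. On the other entries the layer can detect the substitution, and only its gain constrains it. Column operations turn the controlled part into a nearly triangular matrix of order $\ell\log\Lambda$. A determinant argument then bounds the rank. Appendix~A.2 has the full proof.
\end{proof}

In particular, no layer of fixed size satisfies $R_k\le c_1/k$ for all large $k$, even if it is retrained for each $k$ and its gain is unrestricted.

\subsection{Theorem 2: The Parametric Rate, Uniformly in the Correlation}

\begin{theorem}[Matching Construction]\label{thm:upper}
For every $k\ge2$ there is a selective layer with $W=1$, gain at most $k^C$ and
\[
n\le C\log k\cdot\log\min\Big\{k,\frac1{1-\bar\alpha}\Big\}
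\]
such that $\cE_t(\alpha)\le C/t$ for all $t\le k$ and all $\alpha\in(0.9,\bar\alpha)$.
\end{theorem}

\begin{proof}[Proof Strategy]
A randomized procedure finds the scale of $\delta$, estimates $\delta$ within that scale, and evaluates a Taylor polynomial of the filter at the estimate. Its mean over the internal randomness obeys a recurrence of the form \eqref{eq:layer}. The powers of the estimate multiply the observations as they enter the filter. Estimation and filtering therefore cost $O(\log k)$ states each per scale, and the two costs add. Appendix~A.3 has the full proof.
\end{proof}

The Bayes predictor does at least as well as this layer, so it has $R_k\le C/k$. Hence Theorem~\ref{thm:lower}, with $\eps+C/k$ in place of $\eps$, also applies to any layer whose loss is within $\eps$ of the Bayes risk.

\subsection{Theorem 3: Gates That Do Not See the Position}

\begin{theorem}[Time-Invariant Construction]\label{thm:invariant}
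For every sufficiently small $\eps>0$ there is a time-invariant selective layer with $W=1$, gain at most $C\eps^{-3}$ and $n\le C\log^2(1/\eps)$ such that $\cE_t(\alpha)\le\eps$ for all $t\ge\eps^{-C}$ and all $\alpha\in(0.9,1)$.
\end{theorem}

\begin{proof}[Proof Strategy]
Discretizing Cauchy's formula writes the filter for a parameter $\tau$ as a combination of fixed filters with weights $1/(\zeta_p-\tau)$. Each weight is the equilibrium of a damped rotation whose angle is chosen by the data. Appendix~A.4 has the full proof.
\end{proof}

\begin{corollary}[Size--Risk Laws]
Consider layers with $W\le4$, and let $C$ be a large enough absolute constant.
\begin{enumerate}
\item[(a)] Fix $\theta\in(0,1)$ and a target between $C/k$ and $k^{-\theta}$. Among layers of gain at most $k^C$, the least state size for which $R_k$ meets the target is $\Theta(\log k\cdot\log\min\{k,1/(1-\bar\alpha)\})$ as $k\to\infty$. The constants depend only on $\theta$.
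\item[(b)] Let $\bar\alpha=1$ and $k\ge e^{C\sqrt n}$. Among layers with $n$ states and gain at most $e^{\sqrt n}$, the infimum of $R_k$ is $\exp(-\Theta(\sqrt n))$ as $n\to\infty$. The same holds among time-invariant layers.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} at $\eps=k^{-\theta}$. For (b), apply Theorem~\ref{thm:lower} at $\eps=e^{-C\sqrt n}$ and Theorem~\ref{thm:invariant} at $\eps=e^{-c\sqrt n}$.
\end{proof}

\section{Discussion and Future Work}

\subsection{Broader Implications}

Representing each filter of a family takes far fewer states than adapting among them: here the numbers are $2$ and $\Theta(\log^2k)$. Selectivity lets a single layer estimate the task and use the estimate. It does not let a layer of polynomial gain share its states across time scales. As $\bar\alpha\to1$, the constant in the risk can stay bounded, as \cite{zx} claims, but the state must grow with $\log(1/(1-\bar\alpha))$ until this reaches order $\log k$.

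\subsection{Limitations and Future Directions}

The lower bound concerns one recurrent layer whose readout is affine in the state. It does not cover a nonlinear head or a second recurrent layer. The constructions use non-diagonal gates and large constants, and we make no claim that training finds them.

Two questions remain. We do not know whether superpolynomial gain can reduce the state below order $\log^2k$; it cannot reduce it below order $\log k$. We also do not know whether a time-invariant layer with $O(\log^2k)$ states attains the rate of Theorem~\ref{thm:upper}.

\section*{Appendix A.1: Complete Proof of Lemma 1 (Two-State Filter)}

On $|\lambda|=1$, the spectral density of $y$ is
\[
\frac{|1-\alpha\lambda|^2+(1-\alpha^2)|1-a\lambda|^2}{|1-\alpha\lambda|^2}.
\]
Put $\varphi(b)=(1-b)^2/b$, so that $|1-b\lambda|^2=b(\varphi(b)+|1-\lambda|^2)$. The numerator equals $\sigma^2|1-\beta\lambda|^2$, where
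\begin{equation}\label{eq:factor}
\sigma^2\beta=\alpha+a(1-\alpha^2),\qquad
\varphi(\beta)=(1-q)\varphi(\alpha)+q\varphi(a),\qquad \frac q{1-q}=2a\sinh\delta .
\end{equation}
Since $\varphi$ decreases on $(0,1)$, we have $a<\beta<\alpha$. Thus $y_t-\alpha y_{t-1}=e_t-\beta e_{t-1}$ is the innovations representation of $y$. The processes $x$ and $y$ generate the same past. Setting $m_t=\alpha y_t-\beta e_t$ gives \eqref{eq:kalman}, together with
\begin{equation}\label{eq:innov}
y_t=m_{t-1}+e_t,\qquad m_t=\alpha m_{t-1}+\kappa e_t,\qquad \|m_t\|_2\le\|y_t\|_2\le C .
\end{equation}
We have $1\le\sigma^2\beta\le1+2\delta$ and $\delta\le g$, so $1\le\sigma^2\le e^{3g}$.

By \eqref{eq:factor}, $\varphi(\beta)$ is analytic in $\delta$ near $[0,\delta_0]$ and vanishes at $0$. Its derivative is $2(1-q)\sinh\delta+q'(\delta)(\varphi(a)-\varphi(\alpha))$, which is positive on $[0,\delta_0]$. Also $\varphi(\beta)=4\sinh^2(g/2)$ is analytic in $g^2$ with positive derivative. Hence $g^2$ is analytic near $[0,\delta_0]$, vanishes at $0$, and has positive derivative on that interval. This proves (i). It also shows that $g/\sqrt\delta$ is analytic near $[0,\delta_0]$ and positive on it, which gives (ii). \qed

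\subsection*{Two Consequences}

Substituting into \eqref{eq:factor} gives
\begin{equation}\label{eq:numeric}
g>0.05\ \text{ at }\alpha=0.95,\qquad g\le\sqrt{0.03(1-\alpha)}\ \text{ for }\alpha\ge0.99 .
\end{equation}

Next, run the filter with wrong, possibly complex, parameters. Let $Y_t=\beta'Y_{t-1}+\kappa'y_t$ for $t>u$, where $\kappa'=\alpha'-\beta'$ and $|\beta'|<1$. By \eqref{eq:innov},
\[
Y_t-m_t=\beta'(Y_{t-1}-m_{t-1})+(\alpha'-\alpha)m_{t-1}+(\kappa'-\kappa)e_t .
\]
The innovations are orthogonal, so
\begin{equation}\label{eq:mismatch}
\|Y_t-m_t\|_2\le|\beta'|^{t-u}\|Y_u-m_u\|_2+\frac{C|\alpha'-\alpha|}{1-|\beta'|}+\frac{C|\kappa'-\kappa|}{\sqrt{1-|\beta'|}} .
\end{equation}

\section*{Appendix A.2: Complete Proof of Theorem 1 (State Lower Bound)}

Throughout, $\eps_0\le1/100$ is a small enough constant. In particular $\Lambda\ge100$.

\subsection*{Stage 1: Two pasts and one continuation}

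Fix $\alpha\in[0.95,1)$ and a time $t_0\ge1$. A \emph{past} is a sequence $(x_t)_{t\le t_0}$ and a \emph{continuation} is a sequence $(x_t)_{t>t_0}$. To a past associate
\[
\xi=m_{t_0}-a\kappa x_{t_0}/\beta .
\]
Along the zero continuation, \eqref{eq:kalman} gives $x^*_{t_0+L+1}=\beta^L\xi$ for $L\ge1$. By linearity, two pasts with values $\xi^+,\xi^-$ and any common continuation give optimal predictions that differ by $e^{-gL}(\xi^+-\xi^-)$.

Under the task, $\xi$ is a centered Gaussian whose coefficient on $e_{t_0}$ is $\kappa(1-a/\beta)$. The ratio of this coefficient to $g$ is continuous and positive on $[0.95,1)$, and it tends to $1-a$ as $\alpha\to1$. Hence $c_*g\le\|\xi\|_2\le C$ for an absolute $c_*>0$. Define
\[
\mathcal G^\pm=\{c_*g\le\pm\xi\le2c_*g,\ \ |x^*_{t_0+1}|\le8\}.
\]
The first condition has probability at least $cg$. Given a value of $\xi$ within two standard deviations, $x^*_{t_0+1}$ has second moment at most $4\cdot7$. The second condition then has probability at least $1/2$. Thus $\Prob(\mathcal G^\pm)\ge cg$.

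Let $Q$ be the law of the continuation $\omega_l=\sum_{i=1}^la^{l-i}w_{t_0+i}$, $l\ge1$. It does not depend on $\alpha$. Draw pasts $p^\pm$ from the task conditioned on $\mathcal G^\pm$, draw an independent $\omega\sim Q$, and set
\[
M(L,g)=\frac{\hat x_{t_0+L+1}(p^+,\omega)-\hat x_{t_0+L+1}(p^-,\omega)}{\xi^+-\xi^-}.
\]

\begin{lemma}\label{lem:splice}
For $1\le L\le k-t_0$,
\[
\E|M(L,g)-e^{-gL}|\le Cg^{-3/2}e^{gL}\sqrt{\cE_{t_0+L}(\alpha)},\qquad \E|M(L,g)|\le CGg^{-2}.
\]
\end{lemma}

\begin{proof}
Restrict to the first $L$ steps of the continuation. Then $Q=N(0,\Sigma_0)$ with $\det\Sigma_0=1$. The true conditional law given a past $p$ is $P_p=N(\mu_p,\Sigma)$ with $\det\Sigma=\sigma^{2L}$. Under the task, $x_{t_0+l}=\omega_l+a^lz_{t_0}+v_{t_0+l}$, and $\omega$ is independent of $(p,z_{t_0},v)$. Hence $\Sigma\succeq\Sigma_0$.

For the one-dimensional laws $Q=N(0,1)$ and $P=N(\mu,s)$ with $s\ge1$,
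\[
\int\frac{(dQ)^2}{dP}=\frac{s}{\sqrt{2s-1}}\,e^{\mu^2/(2s-1)}\le\sqrt s\,e^{\mu^2/s}.
\]
Diagonalizing $\Sigma$ and $\Sigma_0$ together gives $\int(dQ)^2/dP_p\le\sigma^L\exp(\mu_p^\top\Sigma^{-1}\mu_p)$. The quadratic form is $\sigma^{-2}$ times the sum of the squared innovations along the zero continuation. For $p\in\mathcal G^\pm$ it is therefore at most $64+\xi^2/(1-\beta^2)\le C$.

Let $D=\hat x_{t_0+L+1}-x^*_{t_0+L+1}$. By Cauchy--Schwarz and $\sigma^{L/2}\le e^{gL}$,
\[
\E_Q|D(p,\cdot)|\le Ce^{gL}\big(\E_{P_p}D(p,\cdot)^2\big)^{1/2}\qquad(p\in\mathcal G^\pm).
\]
Averaging over $p^\pm$ gives $\E|D(p^\pm,\omega)|\le Ce^{gL}(\cE_{t_0+L}(\alpha)/g)^{1/2}$. Now
\[
M(L,g)-e^{-gL}=\frac{D(p^+,\omega)-D(p^-,\omega)}{\xi^+-\xi^-},\qquad \xi^+-\xi^-\ge2c_*g,
\]
which proves the first bound. An unconditioned past followed by an independent $\omega$ is an input with second moments at most $7$. So $\E|\hat x_{t_0+L+1}(p^\pm,\omega)|\le G/\Prob(\mathcal G^\pm)$, which proves the second.
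\end{proof}

\subsection*{Stage 2: Exponential sums that isolate one scale}

Let $j\ge1$ be an integer and $\gamma\in(0,1)$. Define rates, lags and a variable $u$ by
\[
g_i=\gamma\Big(1+\frac i{2j}\Big)\quad(0\le i<2j),\qquad
L_b=(j+b)\lceil1/\gamma\rceil\quad(1\le b\le j),\qquad u(L)=e^{-\gamma L/(2j)} .
\]
Then $j\le\gamma L_b\le4j$. The points $u_b=u(L_b)$ lie in $[e^{-2},e^{-1/2}]$ and satisfy $|u_b-u_{b'}|\ge e^{-2}|b-b'|/(2j)$. Since $(b-1)!\,(j-b)!\ge(j/2e)^{j-1}$, we get $\prod_{b'\ne b}|u_b-u_{b'}|\ge(4e^3)^{1-j}$. Put
\[
f_b(L)=e^{-\gamma(L-L_b)}\Big(\frac{1-u(L)}{1-u_b}\Big)^{j}\prod_{b'\ne b}\frac{u(L)-u_{b'}}{u_b-u_{b'}} .
\]
This is $e^{-\gamma L}$ times a polynomial of degree $2j-1$ in $u(L)$. Hence $f_b(L)=\sum_i\phi_{b,i}e^{-g_iL}$. The preceding estimates give an absolute $C_0\ge1$ such that
\begin{equation}\label{eq:test}
f_b(L_{b'})=\mathbf 1\{b=b'\},\qquad \sum_i|\phi_{b,i}|\le C_0^j,\qquad
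|f_b(L)|\le\Big(\frac{C_0\gamma L}{2j}\Big)^j\quad(L\ge0).
\end{equation}

\subsection*{Stage 3: A nearly triangular matrix of rank at most $n$}

Let $K=2eC_0$. Let $S$ and $j$ be the largest integers with
\[
K^{2S-2}\le(\Lambda/100)^{1/20},\qquad (e^9C_0)^j\le\eps^{-1/4}.
\]
Then $S\asymp\log\Lambda$ and $j\asymp\ell$. Put $N=Sj\le C\ell^2$.

Draw $\gamma$ uniformly from $[0.02,0.025]$. Apply Stage~2 at the $S$ scales $\gamma_r=\gamma K^{-r}$, $S-1\le r\le2S-2$, to obtain $g_{r,i}$, $L_{r,b}$, $f_{r,b}$ and $\phi_{r,b,i}$. All the rates lie in $[0.02(\Lambda/100)^{-1/20},0.05]$. By \eqref{eq:numeric}, they are forgetting rates of tasks in $(0.95,\bar\alpha)$. They are all at least $g_{\min}=0.02\,\eps^{1/20}$. The lags satisfy
\[
W\le cj\Lambda^{1/40}\le L_{r,b}\le4j/g_{\min}\le k/4 .
\]

Independently of $\gamma$, draw an integer $t_0$ uniformly from $(k/2,3k/4]$. Then draw a pair of pasts for each rate, and a \emph{single} continuation $\omega$ for all of them. From time $t_0+W$ on, the gates and the readout see only $\omega$. For $L\ge W$, the numerator of $M(L,g)$ is therefore the inner product of a vector that depends only on $(t_0,L,\omega)$ with the difference of the two states at time $t_0+W-1$. So for every outcome the $N\times N$ matrix
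\[
X_{(r,b),(r',b')}=\sum_i\phi_{r',b',i}\,M(L_{r,b},g_{r',i})
\]
has rank at most $n$.

Each rate has density at most $C/g_{\min}$. By Lemma~\ref{lem:filter}(i), the forgetting rate under $\pi$ has density at least $cg_{\min}$ on the same range. Averaging first over $t_0$ and then over $\gamma$ shows that the excess risk in Lemma~\ref{lem:splice} has mean at most $C\eps g_{\min}^{-2}$, for each lag and each rate. If $r\le r'$ then $g_{r',i}L_{r,b}\le8j$, and so
\[
\E\big|M(L_{r,b},g_{r',i})-e^{-g_{r',i}L_{r,b}}\big|\le Cg_{\min}^{-5/2}e^{8j}\eps^{1/2}\le Ce^{8j}\eps^{3/8}.
\]
For all $r,r'$ we also have $\E|M(L_{r,b},g_{r',i})|\le CG\eps^{-1/10}$. By Markov's inequality there is an outcome for which all these quantities are at most $CN^2$ times the stated bounds. Fix it. By \eqref{eq:test} and the choice of $j$, all entries of $X$ are at most $G/\eps$ in absolute value, and
\[
|X_{(r,b),(r',b')}-f_{r',b'}(L_{r,b})|\le CN^2\eps^{1/8}e^{-j}\le e^{-j}\qquad(r\le r').
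\]
If $r<r'$ then $\gamma_{r'}L_{r,b}\le4j/K$, so \eqref{eq:test} gives $|f_{r',b'}(L_{r,b})|\le e^{-j}$.

Order the indices lexicographically. The diagonal blocks of $X$ are entrywise within $e^{-j}$ of the identity, and all entries above the diagonal are at most $2e^{-j}$ in absolute value. A diagonal block is strictly diagonally dominant, so $n\ge j\ge c\ell$. This conclusion does not use the gain.

\subsection*{Stage 4: The rank of a nearly triangular matrix}

\begin{lemma}\label{lem:rank}
Let $X$ be a real $N\times N$ matrix with $|X_{ii}|\ge1/2$, with $|X_{li}|\le\eta$ for $l<i$, and with all entries at most $B$ in absolute value. Then
\[
\operatorname{rank}(X)\,\log\Big(1+\frac{NB^2}{\eta^2}\Big)\ge N\log\Big(1+\frac1{8N\eta^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\rho_i^\top$ be the $i$th row, and let $V_i=N\eta^2I+\sum_{l\le i}\rho_l\rho_l^\top$. The $(i,i)$ entry of $V_{i-1}$ is at most $2N\eta^2$. By Cauchy--Schwarz, $X_{ii}^2\le2N\eta^2\,\rho_i^\top V_{i-1}^{-1}\rho_i$. Hence
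\[
\frac{\det V_i}{\det V_{i-1}}=1+\rho_i^\top V_{i-1}^{-1}\rho_i\ge1+\frac1{8N\eta^2}.
\]
On the other hand, $\det V_N/\det V_0=\det(I+X^\top X/(N\eta^2))$. The matrix $X^\top X$ has $\operatorname{rank}(X)$ nonzero eigenvalues, each at most $N^2B^2$.
\end{proof}

Apply the lemma with $\eta=2e^{-j}$ and $B=G/\eps$. The right side is at least $Nj=Sj^2$, and the left side is at most $Cn(\ell+\log G)$. Hence $n\ge c\ell^2\log\Lambda/(\ell+\log G)$. \qed

\section*{Appendix A.3: Complete Proof of Theorem 2 (Matching Construction)}

We build a module with a phase length $T$ whose excess risk is at most $C/T$ at all times $t\ge4T$. It uses absolute constants $R$, $\nu$, $A$, $C_1$ and $M_*$, chosen in that order. Put
\[
\delta_s=\delta_0(1+\nu)^{-s},\qquad M_s=T\sqrt{\delta_s},\qquad J_s=\lceil\log M_s\rceil .
\]
Let $S\ge0$ be the first index with $M_S\le2M_*$ or $\delta_S\le-\log\bar\alpha$. Assume that $M_0\ge M_*$. Then $M_s\ge M_*$ for all $s\le S$, and $S+1\le C\log\min\{T,1/(1-\bar\alpha)\}$.

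\subsection*{Part 1: A coin for each scale}

Let $N=\lfloor\frac12\delta_s^{-1/2}\rfloor\ge1$. Let $\chi_i=-1$ for $1\le i\le N$ and $\chi_i=1$ for $N<i\le2N$. A \emph{coin of scale $s$} reads the next $2N$ observations and forms $U=N^{-1/2}\sum_i\chi_ix_{t+i}$. Using fresh randomness, it shows $1$ with probability $(1-\cos U)/2$ and $0$ otherwise. Its mean on task $\delta$ is
\[
\mu_s(\delta)=\tfrac12-\tfrac12e^{-(V+\psi(\delta))/2},\qquad
\psi(\delta)=\frac1N\sum_{i,l}\chi_i\chi_le^{-\delta|i-l|}.
\]
Here $V$ is the variance contributed by $z$. It is at most $200$, because $z$ has spectral density at most $100$.

Let $P_i=\chi_1+\dots+\chi_i$. Then $\psi(0)=0$ and $\psi'(0)=\frac2N\sum_iP_i^2=(4N^2+2)/3$. For complex $\delta$ with $\operatorname{Re}\delta\ge0$ and $|\delta|\le\frac32\delta_s$,
\[
|\psi'(\delta)-\psi'(0)|\le\frac{|\delta|}N\sum_{i,l}(i-l)^2\le\tfrac83N^3|\delta|\le\tfrac12\psi'(0),
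\]
since $2N|\delta|\le\frac32\sqrt{\delta_0}<\frac12$. So $|\mu_s|\le C$ on this half-disc, and
\begin{equation}\label{eq:slope}
\mu_s'(\delta)\asymp1/\delta_s\qquad(0\le\delta\le\tfrac32\delta_s).
\end{equation}

The increments of $v$ have spectral density at most $4(1-\alpha)/(1+\alpha)\le2\delta$. Summation by parts writes the contribution of $v$ to $U$ as $-N^{-1/2}\sum_iP_i(v_{t+i+1}-v_{t+i})$, and $N^{-1}\sum_iP_i^2\le N^2$. Hence for $\delta\le\frac32\delta_s$, the values of $U$ on disjoint blocks have a covariance matrix of norm at most $200+2\delta N^2\le201$. Apply Gaussian concentration to the average of $\cos U$, and Hoeffding's inequality to the coins given the data. The average $\bar B$ of $m$ coins then satisfies
\begin{equation}\label{eq:conc}
\Prob(|\bar B-\mu_s(\delta)|\ge x)\le4e^{-cmx^2}\qquad(x>0,\ \delta\le\tfrac32\delta_s).
\end{equation}

The function $u\mapsto\exp(-\mu_s(\delta_s(1+u)))$ is analytic and bounded by $C$ on $|u|\le r_0$. Its derivative at $0$ has modulus at least $c$. By the inverse function theorem, there is an absolute $R\in(0,1)$ such that
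\[
\zeta_s(\delta)=\big(e^{-\mu_s(\delta)}-e^{-\mu_s(\delta_s)}\big)/R
\]
has an analytic inverse on $|\zeta|\le1$, with values in the disc $|\delta-\delta_s|\le r_0\delta_s$. Through this inverse we regard $\beta$ and $\kappa$ as power series $\sum_i\beta_{s,i}\zeta^i$ and $\sum_i\kappa_{s,i}\zeta^i$ with real coefficients.

Write the true parameter as $\delta=\delta_0(1+\nu)^{-s^*}$ with $s^*\ge0$ real. Choose $\nu\le1/5$ so small that, whenever $|s-s^*|<2$, the point $\delta$ is in the range of this inverse and $|\zeta_s(\delta)|\le1/4$.

\subsection*{Part 2: A randomized predictor}

\begin{enumerate}
\item \emph{Selection, times $1,\dots,T$.} For $s=0,\dots,S-1$ in turn, toss $\lceil C_1\log M_s\rceil$ coins of scale $s$. Let $\hat s$ be the first $s$ whose average exceeds $\mu_s(\delta_s)$, and let $\hat s=S$ if there is none. This takes at most $T\sum_s\lceil C_1\log M_s\rceil/M_s$ steps. That is at most $T$ when $M_*$ is large, because the $M_s$ form a geometric progression.
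\item \emph{Estimation, times $T+1,\dots,2T$.} For all $s$ in parallel, toss $\lfloor M_s\rfloor$ coins of scale $s$. From their average $\bar B_s$ form $\hat\zeta_s=(e^{-\bar B_s}-e^{-\mu_s(\delta_s)})/R$. Note that $|\hat\zeta_s|\le1/R$.
\item \emph{Initialization, times $2T+1,\dots,3T$.} Let $\bar y$ be the average of $y_t$ over these times.
\item \emph{Filtering, times $t>3T$.} Define $Y_{s,3T}(\zeta)=\bar y$ and $Y_{s,t}(\zeta)=\beta(\zeta)Y_{s,t-1}(\zeta)+\kappa(\zeta)y_t$, using the power series of scale $s$. Let $Z_{s,t}$ be the Taylor polynomial of $Y_{s,t}$ at $0$ of degree $J_s$, evaluated at $\hat\zeta_s$. Predict $ax_t+Z_{\hat s,t}$.
\end{enumerate}

\subsection*{Part 3: Its risk}

Fix $t\ge4T$. The excess risk is $\sum_s\E[\mathbf 1\{\hat s=s\}(Z_{s,t}-m_t)^2]$. For a given $s$, put $\bar M=\max\{M_s,T\sqrt\delta\}$ and write
\[
D(\zeta)=Y_{s,t}(\zeta)-m_t=\sum_{i\ge0}D_i\zeta^i,\qquad\text{so that}\qquad Z_{s,t}-m_t=\sum_{i\le J_s}D_i\hat\zeta_s^{\,i}.
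\]
By \eqref{eq:innov}, $\|m_u-m_{u'}\|_2^2\le C\delta|u-u'|$. Hence $\|\bar y-m_{3T}\|_2\le C(T^{-1/2}+\sqrt{\delta T})\le C\bar M/\sqrt T$. Lemma~\ref{lem:filter}(ii) and \eqref{eq:mismatch} now give
\begin{equation}\label{eq:disc}
\|D(\zeta)\|_2\le C\Big(\frac{e^{-cM_s}\bar M}{\sqrt T}+\frac{\bar M^2}{M_sT}+\frac{\bar M}{\sqrt{M_sT}}\Big)\qquad(|\zeta|\le1).
\end{equation}
By Cauchy's formula, the same bound holds for every $\|D_i\|_2$. The $D_i$ are centered Gaussians, so it holds for $\|D_i\|_4$ too.

\paragraph{Correct scales.} There are at most four $s$ with $|s-s^*|<2$. For these $\bar M\asymp M_s$, so $\|D_i\|_4\le C\sqrt{M_s/T}$. Let $\zeta=\zeta_s(\delta)$ and $\Delta=\hat\zeta_s-\zeta$. Then
\[
Z_{s,t}-m_t=D(\zeta)-\sum_{i>J_s}D_i\zeta^i+\sum_{i=1}^{J_s}D_i(\hat\zeta_s^{\,i}-\zeta^i).
\]
At this $\zeta$ the filter has the true parameters. Only the first term of \eqref{eq:disc} is present, so $\|D(\zeta)\|_2\le C/\sqrt T$. The tail sum has norm at most $C4^{-J_s}\sqrt{M_s/T}\le C/\sqrt T$.

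By \eqref{eq:conc}, $\|\Delta\|_p\le C\sqrt{p/M_s}$ for $p\ge1$. So $\|\Delta\|_{8J_s}\le1/4$ when $M_*$ is large. For $1\le i\le J_s$, H\"older's inequality gives
\[
\|\hat\zeta_s^{\,i}-\zeta^i\|_4\le i\,\|\Delta\|_8\big(\tfrac14+\|\Delta\|_{8J_s}\big)^{i-1}\le Ci2^{-i}/\sqrt{M_s}.
\]
The last sum therefore also has $L^2$ norm at most $C/\sqrt T$. The correct scales contribute at most $C/T$.

\paragraph{Wrong scales.} For every $s$, the bounds \eqref{eq:disc} and $|\hat\zeta_s|\le1/R$ give $\|Z_{s,t}-m_t\|_4\le C\bar M^{A}/\sqrt T$, where $A=3+\log(1/R)$. So scale $s$ contributes at most
\[
C\,\Prob(\hat s=s)^{1/2}\,\bar M^{2A}/T .
\]
If $s\le s^*-1$, the mean of the coins of scale $s$ is below the threshold by at least $c\nu$, by \eqref{eq:slope}. If $s^*+1\le s<s^*+2$, it is above the threshold by at least $c\nu$. By \eqref{eq:conc}, we can choose $C_1$ so that in both cases the average falls on the wrong side with probability at most $M_s^{-4A-2}$. Three cases remain.
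\begin{itemize}
\item If $s\le s^*-2$ and $s<S$, then $\bar M=M_s$ and the contribution is at most $C/(M_sT)$. These terms sum to at most $C/T$.
\item If $s=S\le s^*-2$, then $\delta_S>\delta>-\log\bar\alpha$. So $\bar M=M_S\le2M_*$, and the contribution is at most $C/T$.
\item If $s\ge s^*+2$, then $\bar M=T\sqrt\delta$. The event $\hat s=s$ requires an error at the integer scale in $[s^*+1,s^*+2)$, which has probability at most $C\bar M^{-4A-2}$. There are at most $C\log\bar M$ such $s\le S$, and each contributes at most $C/(\bar MT)$.
\end{itemize}
The randomized predictor thus has excess risk at most $C/T$, uniformly in $\alpha$.

\subsection*{Part 4: Its conditional mean is a selective layer}

We first describe registers in which each step of the predictor is linear.

During selection, keep the indicator vector of a finite state. This state is either the scale already selected or the count of the current test. It takes $O(\log T)$ coordinates.

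During estimation, keep $J_s+1$ registers for each $s$, each initialized to $\mathbf 1\{\hat s=s\}$. Multiply register $i\in\{0,\dots,J_s\}$ by $e^{-i/\lfloor M_s\rfloor}$ whenever a coin of scale $s$ shows $1$. It ends at $\mathbf 1\{\hat s=s\}e^{-i\bar B_s}$. A fixed linear map converts these registers into
\[
\Theta_{s,i}=\mathbf 1\{\hat s=s\}\,\hat\zeta_s^{\,i}\qquad(0\le i\le J_s).
\]

Let $\mathcal L_s$ be the linear functional on power series that sends $\zeta^i$ to $\Theta_{s,i}$ for $i\le J_s$ and discards higher powers. Keep $H_{s,i}(t)=\mathcal L_s(\zeta^iY_{s,t})$ for $0\le i\le J_s$. The third phase accumulates $H_{s,i}(3T)=\Theta_{s,i}\bar y$. Afterwards,
\[
H_{s,i}(t)=\sum_{l=0}^{J_s-i}\big(\beta_{s,l}H_{s,i+l}(t-1)+\kappa_{s,l}\Theta_{s,i+l}\,y_t\big).
\]
The prediction is $ax_t+\sum_sH_{s,0}(t)$. We also store $\Theta_{s,i}x_t$, so that forming $\Theta_{s,i}y_t$ requires only the current token.

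Now replace every register by its conditional mean given the observations. All coins are tossed on a fixed schedule. A coin applies one of two fixed matrices $F_0,F_1$ to a group $h$ of registers. In conditional mean this becomes
\[
h\ \mapsto\ \tfrac12(F_0+F_1)h+\tfrac12(F_0-F_1)h\cos U .
\]
To obtain $h\cos U$, copy $h$ into complex auxiliary registers at the start of the block. Multiply them by $\exp(\mathrm i\chi_ix_{t+i}/\sqrt N)$ at the $i$th step, and take real parts at the end. This at most triples the dimension.

The result is a selective layer with $W=1$ and $O((S+1)\log T)$ states. By Jensen's inequality its excess risk is at most $C/T$ for $t\ge4T$. On every input, $|\Theta_{s,i}|\le R^{-J_s}\le T^C$, and the Taylor coefficients of $Y_{s,t}$ are at most $|\bar y|+C\sum_{3T<u\le t}|y_u|$ in absolute value. So the gain up to time $k\ge T$ is at most $k^C$.

\subsection*{Conclusion}

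For each power of two $T\le k$ with $T\sqrt{\delta_0}\ge M_*$, start a module after time $4T$ and use its predictions for $8T<t\le16T$. By stationarity its risk there is at most $C/T\le16C/t$. At most two modules are active at once, so two sets of registers suffice. At the boundedly many earlier times, predict $0$. \qed

\section*{Appendix A.4: Complete Proof of Theorem 3 (Time-Invariant Construction)}

It suffices to reach excess risk $C\eps$ and then rescale $\eps$.

\subsection*{Part 1: A rational expansion of the filter}

Let $q_t=\eps^2+e^{-1/(1+a)}-\cos(x_t-x_{t-1})$. Then $|q_t|\le2$, and its mean is $\tau'=\tau+\eps^2$, where
\[
\tau=e^{-1/(1+a)}\big(1-e^{-(1-\alpha)}\big).
\]
The map $\delta\mapsto\tau$ is analytic with positive derivative on $[0,\delta_0]$, and it fixes $0$. Let $[0,\tau_0]$ be its range, and regard $\beta,\kappa$ as functions of $\tau$. By Lemma~\ref{lem:filter}(ii), there is $r_1\in(0,1/2)$ such that
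\[
\mathcal K(\zeta)=\big(\kappa(\zeta)\beta(\zeta)^l\big)_{l\ge0}
\]
is a bounded analytic function, with values in $\ell^1$, on the union $\Omega$ of the discs $|\zeta-x|<r_1x$, $0<x\le\tau_0$. Moreover $|\beta(\zeta)|\le e^{-c\sqrt{|\zeta|}}$ there.

Replacing $\tau$ by $\tau'$ changes $\alpha$ and $g^2$ by at most $C\eps^2$. It therefore changes $\kappa$ by at most $C\eps$, and the new forgetting rate is at least $c\eps$. By \eqref{eq:mismatch} with $u\to-\infty$,
\begin{equation}\label{eq:shift}
\Big\|\sum_{l\ge0}\mathcal K_l(\tau')y_{t-l}-m_t\Big\|_2\le C\sqrt\eps .
\end{equation}

Write $\mathcal K(\tau')$ as a Cauchy integral over the trapezoid with vertices $(1\pm\mathrm ir_1/4)\eps^2/2$ and $(1\pm\mathrm ir_1/4)(1+r_1/4)\tau_0$. Each point $\zeta$ of this contour is at distance at least $c|\zeta|$ from both $[\eps^2,\tau_0+\eps^2]$ and the complement of $\Omega$. Cut the contour at the real axis, and then into $O(\log(1/\eps))$ segments, each of length a small constant times its distance from $0$.

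On each segment use Gauss--Legendre quadrature with $J=\lceil C\log(1/\eps)\rceil$ nodes. The integrand is analytic, with norm at most $C/|\zeta|$, on a disc of four times the length of the segment. So the error is at most $C2^{-J}$ per segment. The nodes are at relative distance at least $c/J^2$ from the endpoints. We obtain $O(\log^2(1/\eps))$ nodes $\zeta_p$ and weights $\lambda_p$, independent of the task, with
\begin{equation}\label{eq:quad}
\Big\|\mathcal K(\tau')-\sum_p\frac{\lambda_p\,\mathcal K(\zeta_p)}{\zeta_p-\tau'}\Big\|_{\ell^1}\le\eps,\qquad
\sum_p|\lambda_p|\le C,\qquad |\operatorname{Im}\zeta_p|\ge\eps^3 .
\end{equation}

\subsection*{Part 2: Learning one weight}

Let $\eta=\eps^{40}$. For a node $\zeta$ in the upper half-plane, set $\theta_0=0$ and
\[
\theta_t=\big(1+\mathrm i\eta(\zeta-q_t)\big)\theta_{t-1}-\mathrm i\eta .
\]
In the lower half-plane, replace $\mathrm i$ by $-\mathrm i$. Because $q_t$ is real and bounded, the multiplier has modulus at most $1-\eta\eps^3/2$. Hence $|\theta_t|\le2\eps^{-3}$ and $|\theta_t-\theta_{t-1}|\le C\eta\eps^{-3}$ on every input. With $\theta^*=1/(\zeta-\tau')$ and $\rho=1+\mathrm i\eta(\zeta-\tau')$,
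\[
\theta_t-\theta^*=-\rho^t\theta^*-\mathrm i\eta\sum_{s=1}^t\rho^{t-s}\theta_{s-1}(q_s-\tau').
\]

Split the sum into blocks of length $m=\lceil\eps^{-20}\rceil$, counting back from $t$; the earliest block may be shorter. The increments of $x$ have spectral density at most $C$. By Gaussian concentration, the sum of $q_s-\tau'$ over a block has $L^4$ norm at most $C\sqrt m$. On a block ending at $s_1$, the factor $\rho^{t-s}\theta_{s-1}$ has modulus at most $2\eps^{-3}|\rho|^{t-s_1}$ and varies by at most $Cm\eta\eps^{-3}|\rho|^{t-s_1}$. The numbers $|\rho|^{t-s_1}$ sum to at most $C/(m\eta\eps^3)$. Therefore
\begin{equation}\label{eq:weight}
\|\theta_t-\theta^*\|_4\le\eps^{-3}e^{-\eta\eps^3t/2}+C\eps^{-6}(m^{-1/2}+m\eta)\le C\eps^4\qquad(t\ge\eps^{-44}).
\end{equation}

\subsection*{Part 3: The layer}

Let $\theta_{p,t}$ be the sequence just constructed for the node $\zeta_p$. Set $H_{p,0}=0$ and
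\[
H_{p,t}=\beta(\zeta_p)H_{p,t-1}+\kappa(\zeta_p)\,\theta_{p,t-1}\,y_t,\qquad
\hat x_{t+1}=ax_t+\operatorname{Re}\sum_p\lambda_pH_{p,t}.
\]
Along with $\theta_{p,t}$, store its products with $x_t$, $\cos x_t$ and $\sin x_t$. Every update is then affine in the state, with coefficients that depend only on the current token. Each node uses ten real states. The gain is at most $C\eps^{-3}$, because $\sum_p|\lambda_p|\,\|\mathcal K(\zeta_p)\|_{\ell^1}\le C$.

Let $t\ge3\eps^{-44}$. In $H_{p,t}=\sum_{l<t}\mathcal K_l(\zeta_p)\theta_{p,t-l-1}y_{t-l}$, replace $\theta_{p,t-l-1}$ by $1/(\zeta_p-\tau')$ and extend the sum to all $l\ge0$. By \eqref{eq:weight}, the terms with $l\le t/2$ change by at most $C\eps^4$ in $L^2$. The remaining terms change by at most $C\eps^{-3}e^{-c\eps t}$. Together with \eqref{eq:quad} and \eqref{eq:shift}, this gives $\cE_t(\alpha)\le C\eps$ for all $\alpha\in(0.9,1)$. \qed

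\end{document}
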